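\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{times,booktabs,mathtools,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand\modelss{\mathrel{{\mathrel|\joinrel\approx}}}
\newcommand\KB{\mathrm{KB}}
\newcommand\Bel[1]{\mathbf{B}_{#1}\,}
\newcommand\UP{\mathsf{UP}}
\newcommand\Sg{\mathrm{Sg}}
\newcommand\td{\mathrm{td}}
\newcommand\lev{\mathrm{lev}}
\newcommand\step[1]{\par\smallskip\noindent\emph{#1.}\ }

\title{The Depth of Limited Belief Reasoning\,---\\A Dichotomy for Finite Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logics of limited belief model an agent who performs unit propagation and at most $k$ nested case splits.
Their usefulness rests on the hypothesis that a small \emph{belief level} $k$ is enough for the knowledge bases the agent meets.

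This paper determines when the hypothesis holds in the worst case.
We consider knowledge bases built from a fixed finite set of relations on a finite domain, including the facts $x=a$, in a standard encoding under which unit propagation enforces arc consistency.
For every such language, the level needed to detect all inconsistencies on $n$ variables is either $O(\log n)$ or $\Omega(n/\log n)$.
The logarithmic case holds exactly when the language has bounded width and cannot simulate a Horn rule whose premise eludes propagation.
This criterion is decidable.
\end{abstract}

\section{Introduction}

An agent who believes every consequence of their knowledge base is \emph{logically omniscient}.
Logics of \emph{limited belief} replace this ideal with a hierarchy of weaker agents.
In the approach that goes back to Liu, Lakemeyer, and Levesque \cite{LLL}, an agent at belief level $0$ uses unit propagation and subsumption, and each further level permits one more nested case split.

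Chen, Saffidine, and Schwering \cite{CSS} determined what these levels cost in the quantifier-free case.
Every fixed level is tractable, but the problem is \textsf{PSPACE}-complete when the level is part of the input.
The approach therefore pays off only where small levels suffice.
Schwering \cite{Schwering} observed that they do in Sudoku and Minesweeper.
We ask for which kinds of knowledge this is guaranteed.

As an example, let the possible values be $\top,0,1$, and consider the relations
\[
N=\{(\top,\top),(0,1),(1,0)\},\qquad
H=\{(x,y,z)\mid \text{if } x=y=\top \text{ then } z=\top\}.
\]
Inconsistencies among facts and $H$-constraints are found at level $0$, and those among facts and $N$-constraints at level $1$.
When both relations are allowed, classical reasoning stays polynomial, yet we shall see that limited belief needs level $\Omega(n/\log n)$.

The theory of constraint satisfaction gives partial answers.
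Level $0$ corresponds to arc consistency, whose power was characterized by Feder and Vardi \cite{FV}.
One split on a variable corresponds to peek arc consistency \cite{BC,CDG}.
Languages with a majority or, more generally, a near-unanimity polymorphism have bounded pathwidth duality \cite{DK,BKW}, which yields a logarithmic level by binary search.
At the other end, languages without bounded width defeat even linearly many rounds of semidefinite programming hierarchies \cite{TZ,AO}.
This leaves a large middle ground among the languages of bounded width.
Kozik \cite{Kozik} showed that single splits handle all of them if the reasoner may keep what it learns from one split for the next.
Belief levels do not allow that.

\begin{table}
\centering
\caption{The belief level needed on $n$ variables, for a finite language with all singleton relations and the encoding of Section~\ref{sec:kb}.}\label{tab}
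\smallskip
\begin{tabular}{llll}
\toprule
Bounded width & Trap & Level & \\
\midrule
Yes & No & $O(\log n)$ & Theorem~\ref{thm:upper}\\
--- & Yes & $\Omega(n/\log n)$ & Proposition~\ref{prop:trap}\\
No & --- & $\Theta(n)$ & Proposition~\ref{prop:width}, from \cite{TZ}\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection*{Contribution}

We classify all finite constraint languages that contain the singleton relations, under an encoding for which unit propagation enforces arc consistency.
The required level is either logarithmic at most or within a logarithmic factor of splitting every variable.
Intermediate growth such as $\log^2 n$ or $\sqrt n$ does not occur.
Apart from the failure of bounded width there is only one obstacle to a small level, a finite configuration that we call a \emph{trap}.
Table~\ref{tab} summarizes the result.

The boundary is not visible in classical complexity.
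Horn clauses and the example above are both \textsf{PTIME}-complete and of bounded width, but they lie on different sides.
The logarithmic side also contains every language that can simulate neither Horn clauses nor linear equations, which is the class that Larose and Tesson \cite{LT} conjectured to have bounded pathwidth duality.
We do not use that conjecture.

Most of the work lies in the upper bound.
It draws on absorption theory \cite{BKabs,BKsurvey}, pointed operations \cite{BKS}, strong and stable subalgebras \cite{Zhuk,Brady}, polynomials of minimal range \cite{HM}, and the sampling idea of Ullman and Yannakakis \cite{UY}.

Section~\ref{sec:logic} fixes the setting and states the dichotomy.
Section~\ref{sec:gadget} turns traps into a gadget and proves the lower bounds.
Section~\ref{sec:alg} develops the algebra, and Section~\ref{sec:upper} proves the upper bound.

\section{Limited Belief over a Constraint Language}\label{sec:logic}

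\subsection{The Semantics}

We use the quantifier-free logic of \cite{CSS}.
Literals have the form $x=a$ or $x\neq a$ for a function term $x$ and a standard name $a$.
For a set of clauses $s$, let $\UP(s)$ be its closure under unit propagation and subsumption.
Here $x=a$ is complementary to $x\ne a$, and for $b\neq a$ it is complementary to $x=b$ and subsumes $x\ne b$.
A clause $c$ is believed at level $0$, written $s\modelss\Bel0 c$, iff $c\in\UP(s)$.
Other objective formulas are first broken down into clauses.
Higher levels are given by
\[
s\modelss\Bel{k+1}\alpha
\quad\text{iff}\quad
\text{there is a term $x$ such that } s\cup\{x=a\}\modelss\Bel k\alpha \text{ for every name } a .
\]
We write $\bot$ for the empty clause.
Once it is derived, every objective formula is believed.
Belief is sound and monotone in $k$, and it is decidable in time $m^{O(k+1)}$ on inputs of size $m$ \cite{Schwering,CSS}.

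\subsection{The Knowledge Bases}\label{sec:kb}

A \emph{language} $\Gamma$ is a finite set of relations on a finite set $B$ of names that contains $\{a\}$ for every $a\in B$.
Throughout, $d=|B|$ and $r$ is the largest arity, and all constants may depend on $\Gamma$.
An \emph{instance} $I$ consists of finitely many variables and constraints $R(x_1,\dots,x_k)$ with $R\in\Gamma$.

The knowledge base $\KB(I)$ treats each variable $x$ as a function term and contains $\bigvee_{a\in B}x=a$.
For every constraint $R(x_1,\dots,x_k)$ it has a \emph{selector} term $g$, whose values name the tuples of $R$, and the clauses
\[
\bigvee_{\tau\in R} g=\tau,\qquad
g\ne\tau\lor x_i=\tau_i,\qquad
x_i\ne a\lor\bigvee_{\tau\in R,\ \tau_i=a}g=\tau
\]
for all $i$, $\tau\in R$, and $a\in B$.
Encodings of this kind are standard \cite{Bacchus}.

A \emph{pseudo-solution} $\pi$ assigns a nonempty subset of $B$ to each variable so that for every constraint $R(x_1,\dots,x_k)$, the relation $R\cap\prod_j\pi(x_j)$ projects onto each $\pi(x_i)$.
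Equivalently, $\pi$ is a homomorphism to the power structure $\wp(B)$ of \cite{FV}.

\begin{lem}\label{lem:up}
Let $p$ be a set of literals $x=a$ on variables of $I$.
Then $\bot\notin\UP(\KB(I)\cup p)$ iff $I$ has a pseudo-solution $\pi$ with $\pi(x)=\{a\}$ for all $x=a$ in $p$.
The if direction remains true when $p$ also gives values to terms outside $\KB(I)$, or contains literals $g=\tau$ such that $\pi(x_i)=\{\tau_i\}$ on the scope of $g$.
\end{lem}

\begin{proof}
For the only-if direction let $\pi(x)$ contain those $a\in B$ for which $x\neq a$ is not derived.
It is nonempty by the domain clause.
If $a\in\pi(x_i)$, then by the third selector clause there is a $\tau$ with $\tau_i=a$ for which $g\ne\tau$ is not derived.
By the second clause, $\tau\in\prod_j\pi(x_j)$.

For the if direction give each selector the set $R\cap\prod_j\pi(x_j)$, and each outside term a singleton that agrees with $p$.
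Call a clause \emph{open} if it is true under every choice of values from these sets, or if it has literals on two different terms that are each true under some choice.
All clauses of $\KB(I)\cup p$ are open, and subsumption preserves openness.
An open unit clause is true under every choice, so the literals it removes are true under none.
Thus unit propagation preserves openness as well, and $\bot$ is not open.
\end{proof}

\subsection{The Dichotomy}

Let $\lev_\Gamma(n)$ be the least $k$ such that $\KB(I)\modelss\Bel k\bot$ for every unsatisfiable instance $I$ with at most $n$ variables.
Clearly $\lev_\Gamma(n)\le n$.

The language has \emph{bounded width} if for some $k$ the $k$-consistency algorithm refutes all unsatisfiable instances.
A \emph{polymorphism} is an operation on $B$ that preserves the relations of $\Gamma$.
Because of the singletons, all polymorphisms are idempotent.
A subset of a power of $B$ is \emph{invariant} if it is closed under all polymorphisms, and $\Sg(X)$ is the least invariant set containing $X$.
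The solutions of an instance form an invariant set.

Every homomorphism $h\colon B\times\wp(B)\to B$ turns a solution $\sigma$ and a pseudo-solution $\pi$ of an instance into a solution $h(\sigma,\pi)$.
The same product structure appears in the analysis of look-ahead arc consistency \cite{CDG}.
We call the binary polymorphism $x\cdot y=h(x,\{y\})$ a \emph{rounding}.

A \emph{trap} consists of an invariant set $A\subseteq B$, values $t\in A$ and $f\notin A$, and an invariant relation $H\subseteq B^3$ such that
\begin{enumerate}
\item $H$ contains all of $\{t,f\}^3$ except $(t,t,f)$;
\item if $(x,y,z)\in H$ and $x,y\in A$, then $z\in A$;
\item $t\cdot f\in A$ for every rounding.
\end{enumerate}
The first two conditions say that $H$ acts as a Horn rule, with $A$ as truth.
The third says that truth can be enforced in a way that propagation does not notice.

\begin{thm}\label{thm:main}
If $\Gamma$ has bounded width and no trap, then $\lev_\Gamma(n)=O(\log n)$.
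Otherwise $\lev_\Gamma(n)=\Omega(n/\log n)$.
Given $\Gamma$, it is decidable which case holds.
\end{thm}

The bounds are Propositions \ref{prop:trap} and \ref{prop:width} and Theorem~\ref{thm:upper}.
Bounded width is decidable \cite{BKwidth}.
A trap can be found by exhaustive search, since invariance of a set $X$ only has to be tested against the polymorphisms of arity $|X|$.

\subsubsection*{Examples}

If arc consistency solves $\Gamma$, as it does for Horn clauses, then there is a homomorphism $\wp(B)\to B$ \cite{FV}.
So $x\cdot y=y$ is a rounding, and there is no trap.

The language from the introduction has bounded width, because it has weak near-unanimity polymorphisms of all arities $\ge3$ \cite{MM,BKwidth}.
These return $\top$ if all arguments are $\top$, and otherwise the majority of the remaining arguments, with ties decided by the first of them.
The instance $N(x,x),H(x,x,z)$ has only the solution $x=z=\top$, but it has the pseudo-solution $\pi(x)=\{0,1\}$, $\pi(z)=\{0\}$.
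Hence $\top\cdot0=\top$ for every rounding, and $A=\{\top\}$, $t=\top$, $f=0$ form a trap with $H$.

The logarithmic bound is attained.
On $\{0,1,a,b\}$ let
\[
N=\{(0,1),(1,0),(a,a),(b,b)\},\qquad E=\{(a,a),(b,b)\}\cup(\{0,1\}\times\{a,b\}).
\]
Both are preserved by the majority operation that maps three distinct arguments to the first one in $\{0,1\}$.
This gives bounded width, and it excludes traps because a majority operation maps $(t,t,t),(f,t,f),(t,f,f)$ to $(t,t,f)$.
The constraints $N(w,w),E(w,x),E(w,y)$ force $x=y$, but have a pseudo-solution for any values of $x,y$ in $\{a,b\}$.
So in a chain of $n$ such links from $a$ to $b$ the reasoner has to locate the link at which the value changes, and this takes $\Omega(\log n)$ splits.

\section{Horn Gadget}\label{sec:gadget}

A trap yields a Horn rule that propagation cannot apply.

\begin{lem}\label{lem:gadget}
Given a trap, there is an instance with distinguished variables $x,y,z$ such that
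\begin{itemize}
\item every solution with $x,y\in A$ has $z\in A$;
\item every assignment to $x,y,z$ in $\{t,f\}^3$ other than $(t,t,f)$ extends to a solution;
\item $(\{t\},\{t\},\{f\})$ extends to a pseudo-solution.
\end{itemize}
\end{lem}

\begin{proof}
Regard the structure $B\times\wp(B)$ as an instance, and let $u$ be its variable $(t,\{f\})$.
By the third trap condition, all solutions have $u\in A$.
The first projection is a solution with $u=t$, and the second is a pseudo-solution with value $\{f\}$ at $u$.
As $H$ is invariant and no two of its coordinates coincide, it is the projection of the solution set of some instance \cite{Geiger}.
Use two copies of that instance to add $H(x,y,z')$ and $H(z',u,z)$.
The first property follows.
For the second take $u=t$ and $z'=z$.
For the third take $z'=t$ and $u=f$.
\end{proof}

\begin{prop}\label{prop:trap}
If $\Gamma$ has a trap, then $\lev_\Gamma(n)=\Omega(n/\log n)$.
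\end{prop}

\begin{proof}
In the game of Raz and McKenzie \cite{RM} on a directed acyclic graph, the sink is false, and one player queries nodes, which the opponent declares true or false.
The game ends when a false node has only true predecessors.
The number of queries needed is the reversible pebbling price \cite{Chan}, which is at least the ordinary pebbling price.
Hence there are single-sink graphs with $m$ nodes and in-degree at most $2$ that need $\Omega(m/\log m)$ queries \cite{PTC}.

Take a variable for each node and constrain the sink to $f$.
Add a copy of the gadget for each node, with that node as $z$ and its predecessors as $x,y$.
A missing predecessor is replaced by a variable constrained to $t$.
The instance has $O(m)$ variables.
It is unsatisfiable, since all nodes are forced into $A$.

We answer splits with the opponent's strategy.
At the first split on a node variable, or on an inner variable or selector of that node's gadget, we query the node and its predecessors.
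As long as the game has not ended, their values extend to a solution of the gadget.
We fix one and use it for all splits in this gadget.
Every other gadget has a pseudo-solution for any values of the nodes in $\{t,f\}$.
By Lemma~\ref{lem:up}, $\bot$ is not derived before the game ends, and each split costs at most three queries.
\end{proof}

\begin{prop}\label{prop:width}
If $\Gamma$ does not have bounded width, then $\lev_\Gamma(n)=\Theta(n)$.
\end{prop}

\begin{proof}
By \cite{TZ}, for all large $n$ there are unsatisfiable instances on $n$ variables whose Lasserre relaxation of level $\Omega(n)$ is feasible.
The supports of the local distributions form a nonempty family of partial solutions that is closed under restriction and under extension up to $\Omega(n)$ variables.
Answer splits within this family, treating a split on a selector as splits on its scope.
After $\Omega(n)$ splits there is still room for $r$ more variables.
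So the values by which the current assignment can be extended form a pseudo-solution, and Lemma~\ref{lem:up} applies.
\end{proof}

\section{Algebraic Tools}\label{sec:alg}

From now on $\Gamma$ has bounded width.
By an \emph{algebra} we mean a nonempty invariant subset of a finite power of $B$, equipped with the polymorphisms, or a quotient of such a set.
We write $w^i(a,b)$ for $w(a,\dots,a,b,a,\dots,a)$ with $b$ in position $i$.
The \emph{star composition} $w*w'$ applies $w$ to copies of $w'$ on disjoint arguments.

A subalgebra $A'$ \emph{absorbs} $A$ if some polymorphism returns a value in $A'$ whenever all of its arguments lie in $A$ and all but one lie in $A'$.
Absorption is transitive, passes to images and preimages under surjective homomorphisms, and restricts to subalgebras that meet $A'$.
Finitely many absorptions have a common witness, by star composition.
An algebra is \emph{absorption-free} if no proper subalgebra absorbs it.
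It is \emph{flat} if it is also simple and has at least two elements.

Bounded width implies that the polymorphisms generate a congruence meet-semidistributive variety \cite{LZ}.
We use three known consequences.
\begin{description}
\item[Absorption \cite{BKabs}.] If $A_1,A_2$ are absorption-free and a subdirect subalgebra of $A_1\times A_2$ is connected as a bipartite graph, then it equals $A_1\times A_2$.
\item[Rectangularity \cite{BKsurvey}.] Homomorphisms from an algebra onto flat algebras $D_1,\dots,D_k$ with pairwise distinct kernels jointly map onto $D_1\times\dots\times D_k$.
\item[Weak near-unanimity \cite{MM}.] For every large enough arity there is a polymorphism $w$ such that $w^i(a,b)$ does not depend on $i$.
\end{description}

\subsection{Pointed Polymorphisms}

A near-unanimity polymorphism repairs one faulty argument.
We show that under bounded width this is still possible for suitably chosen solutions.

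A \emph{step} passes from an algebra to an absorbing subalgebra, or to a fiber of a homomorphism onto a flat algebra.
A subalgebra is \emph{stable} if it is reached by a sequence of steps, and an element is stable if its singleton is.
The following Helly property is a variant of results by Zhuk \cite{Zhuk} and Brady \cite{Brady}.

\begin{lem}\label{lem:helly}
There is a constant $k_0\geq 2$ with the following property.
Let $Q\subseteq B^J$ be an algebra, and let $a_j$ be stable in the projection $Q_j$ for each $j\in J$.
If on every set of at most $k_0$ coordinates $\bar a$ agrees with some tuple of $Q$, then $\bar a\in Q$.
\end{lem}

\begin{proof}
We first establish two claims.

\step{Claim 1} If $\varphi$ maps $A$ onto a product of at most two flat algebras, then the image of a stable subalgebra is a product in which each factor is a singleton or the whole flat algebra.

It suffices to consider one step.
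A product of idempotent absorption-free algebras is absorption-free, so an absorbing step does not change the image.
Consider a fiber of a homomorphism $\psi$.
If $\psi$ has the same kernel as a component of $\varphi$, that factor becomes a singleton.
Otherwise the image is unchanged by rectangularity.

\step{Claim 2} If two stable subalgebras meet, their intersection is stable in each of them.

By Claim~1, a step of an algebra restricts to a step of any stable subalgebra that it meets, possibly a trivial one.
Let $(A'_i)$ and $(A''_j)$ be the two sequences, and let $E_{ij}=A'_i\cap A''_j$.
We show by induction on $i+j$ that $E_{i+1,j}$ and $E_{i,j+1}$ arise from $E_{ij}$ by a step.
Indeed, by induction $E_{ij}$ is stable in $A'_i$ and in $A''_j$, so the steps to $A'_{i+1}$ and $A''_{j+1}$ restrict to it.

\step{Proof of the lemma} Let $u$ witness all absorptions between subalgebras of $B$, and let $k_0\ge2$ be at least its arity.
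Suppose $\bar a\notin Q$.
Pull the sequences of steps that lead to the $a_j$ back to $Q$.
Shorten them as much as possible while their last members $A_j$ have empty intersection, and discard the sequences of length zero.
Then replacing any one $A_j$ by its predecessor $A_j^+$ gives a nonempty intersection, containing $q_j$, say.
It suffices to show that at most $k_0$ indices remain.

If all last steps are absorbing and there are more indices, then $u$ applied to the $q_j$ for distinct indices lies in every $A_j$, which is impossible.

So let $A_1$ be a fiber of a homomorphism $\varphi$ from $A_1^+$ onto a flat $D_1$, and let $2$ be another remaining index.
Let $E=A_1^+\cap A_2^+\cap\bigcap_{j\ne1,2}A_j$.
The sets $E\cap A_1$ and $E\cap A_2$ are nonempty and disjoint, so $\varphi(E)=D_1$ by the claims.
The step to $A_2$ is not absorbing, for then $\varphi(E\cap A_2)$ would be a proper absorbing subalgebra of $D_1$.
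Hence $A_2$ is a fiber of some $\psi$ onto a flat $D_2$, and $\psi(E)=D_2$.

The pair $(\varphi,\psi)$ does not map $E$ onto $D_1\times D_2$.
By the claims it does not map $A_1^+\cap A_2^+$ onto it either.
By rectangularity, $\varphi$ and $\psi$ have the same kernel on $A_1^+\cap A_2^+$.
There $A_1$ and $A_2$ cut out different classes, so $A_1\cap A_2=\emptyset$, and only two indices remain.
\end{proof}

Let $S\subseteq B^V$ be an algebra with projections $S_v$, and let $N_v\supseteq S_v$ for $v\in V$.
A polymorphism $w$ with parameters $s_1,\dots,s_m\in S$ \emph{points to} $s$ \emph{over} $(N_v)$ if
\[
w(s_1(v),\dots,s_{i-1}(v),b,s_{i+1}(v),\dots,s_m(v))=s(v)
\qquad\text{for all } v,\ i,\text{ and } b\in N_v .
\]
Pointed operations are due to Barto, Kozik, and Stanovsk\'y \cite{BKS}.
We need the arity to be independent of $S$, and we need the parameters to be pointed to as well.

\begin{lem}\label{lem:point}
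There is a constant $m_0$ such that every algebra $S\subseteq B^V$ has a nonempty subset $Z$ in which each element is pointed to over $(S_v)$ by an $m_0$-ary polymorphism with parameters in $Z$.
\end{lem}

\begin{proof}
We construct a nonempty $Z\subseteq S$ of size at most $d^d$ such that
\begin{equation}\label{eq:z}
\text{$s(v)$ is stable in $C$ whenever $s\in Z$, $v\in V$, and $C$ is invariant with $Z_v\subseteq C\subseteq S_v$.}
\end{equation}

\step{Construction} We use induction on $\max_v|S_v|$, and take $Z=S$ if this is $1$.
Let $M$ be a minimal absorbing subalgebra of $S$.
Each $M_v$ absorbs $S_v$ and is absorption-free.
Every maximal congruence of some $M_v$ gives a homomorphism from $M$ onto a flat algebra with at most $d$ elements.
Keep one such $\varphi_i\colon M\to D_i$ for each kernel.
By rectangularity they jointly map onto $\prod_i D_i$.
Pick $d$ points of this product that cover every $D_i$, and let $M^1,\dots,M^d$ be their preimages.

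We claim that $M^j_v$ is the subset of $M_v$ obtained by fixing only those $\varphi_i$ that factor through $v$.
To see this, fix the other $\varphi_i$ first, one at a time.
Suppose the current set still projects onto $M_v$, and consider its image in $M_v\times D_i$ for the next $i$.
As $D_i$ is simple, this subdirect relation is connected or is the graph of a homomorphism $M_v\to D_i$.
In the second case $\varphi_i$ would be determined by some $\varphi_{i'}$ that factors through $v$, contrary to joint surjectivity.
So the relation is full by the absorption theorem, and fixing $\varphi_i$ preserves the projection $M_v$.
This proves the claim.

In particular, $M^j_v$ is a singleton or smaller than $M_v$.
Let $Z$ be the union of the sets that induction provides for $M^1,\dots,M^d$.
For $C$ as in \eqref{eq:z}, the set $C\cap M_v$ absorbs $C$.
It is mapped onto $D_i$ by each $\varphi_i$ that factors through $v$, since it contains $Z_v$.
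Thus $C\cap M_v^j$ is stable in $C$ by Claim~2 of Lemma~\ref{lem:helly}, and \eqref{eq:z} follows by induction.

\step{The polymorphisms} Form a matrix with a row $(i,a)$ for every $i\in\{0,\dots,k_0\}$ and $a\in Z$.
It has a column $(v,\rho,b)$ for every $v\in V$, row $\rho$, and $b\in S_v$.
This column has entry $b$ in row $\rho$ and entry $a(v)$ in every other row $(i,a)$.
Let $Q$ be generated by the rows.
For $s\in Z$ consider the tuple with entry $s(v)$ in each column $(v,\rho,b)$.
On any $k_0$ columns it agrees with one of the rows $(i,s)$.
By \eqref{eq:z} and Lemma~\ref{lem:helly} it lies in $Q$.
A polymorphism that produces it from the rows points to $s$.
Dummy arguments bring the arity to $m_0=(k_0+1)d^d$.
\end{proof}

\subsection{Escapes}

A limited reasoner will not know the sets $S_v$, only supersets $N_v$.
We now isolate the values in $N_v$ that stand in the way of pointing.

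For an algebra $S\subseteq B^V$, an \emph{$S$-polynomial} is a map $p(x)=w(x,s_1,\dots,s_k)$ on $B^V$, where $w$ is a polymorphism and $s_i\in S$.
Its components $p_v$ are $S_v$-polynomials on $B$, and every $S_v$-polynomial \emph{lifts} to an $S$-polynomial.
A \emph{$w$-damping} of $S$ with \emph{value} $\sigma$ is a map $x\mapsto w^i(\sigma,e(x))$, where $e$ is an $S$-polynomial with $e(S)=\{\sigma\}$.
If $w$ is a factor of a star composition $w'$, then every $w'$-damping is a $w$-damping with the same value followed by an $S$-polynomial.

Let $P\subseteq B$ be an algebra.
We say $b$ \emph{leads to} $f$ (over $P$) if $f\in\Sg(P\cup\{b\})$, that is, if some $P$-polynomial maps $b$ to $f$.
A value $f\notin P$ is an \emph{escape} from $P$ if for every polymorphism $w$ there is a $w$-damping $\delta$ of $P$ such that $\delta(f)$ leads to $f$.
A value is \emph{harmless} for $P$ if it leads to no escape from $P$.

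\begin{lem}\label{lem:gap}
There is a constant $m$ with the following property.
Let $S\subseteq B^V$ be an algebra, and for each $v$ let $N_v\supseteq S_v$ be invariant and contain no escape from $S_v$.
Then $S$ has a nonempty subset $Z$ in which each element is pointed to over $(N_v)$ by an $m$-ary polymorphism with parameters in $Z$.
\end{lem}

\begin{proof}
For each algebra $P\subseteq B$ and each $b\notin P$ that is not an escape, pick a polymorphism that witnesses this.
Let $w_0$ be the star composition of these finitely many polymorphisms.
Applying a $w_0$-damping of $S_v$ to $b\in N_v\setminus S_v$ then strictly shrinks $\Sg(S_v\cup\{b\})$.

Take $Z$ and the polymorphisms $w_s$, $s\in Z$, from Lemma~\ref{lem:point}.
With the parameters of $w_s$ repeated, $w_0*w_s$ evaluates to $s$.
As a function of any one argument it is a $w_0$-damping.
Replace each parameter by its own expression of this kind, and continue to nesting depth $d$.
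A single faulty argument from $N_v$ now passes through $d$ dampings.
After at most $d-1$ of them it lies in $S_v$, and the next one restores the correct value.
\end{proof}

Escapes have a useful side: they survive a polynomial that erases all harmless values.

\begin{lem}\label{lem:norm}
Let $S\subseteq B^V$ be an algebra and $f$ an escape from $S_z$.
Then some $S_z$-polynomial is constant on $S_z$ and fixes $f$.
If $t$ is the constant value of any such polynomial, then there are $\sigma\in S$ and an $S$-polynomial $\nu=\nu\circ\nu$ such that
\begin{itemize}
\item $\nu(S)=\{\sigma\}$, $\sigma(z)=t$, and $\nu_z(f)=f$;
\item for every $v$, each element of $\nu_v(B)$ is $\sigma(v)$ or an escape from $S_v$.
\end{itemize}
\end{lem}

\begin{proof}
For the first statement, follow a damping $\delta$ from the definition of escapes by a polynomial that maps $\delta(f)$ back to $f$.

\step{Claim} For every $w$ there is a $w$-damping $\delta$ of $S$ such that $\delta_z(f)$ leads to $f$.

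For $a\in S_z$ let $S^a=\{s\in S\mid s(z)=a\}$.
By Lemma~\ref{lem:point}, some $w_a$ with parameters in $S^a$ points to some $\sigma_a\in S^a$ over $(S^a_v)$.
Apply the definition of escapes to the star composition of all $w*w_a$.
If the resulting damping has value $a$, we obtain positions $i,j$ and an $S_z$-polynomial $e$ with $e(S_z)=\{a\}$ such that $w^i(a,w_a^j(a,e(f)))$ leads to $f$.
A lift of $e$ maps $S$ into $S^a$.
Substituting it for the $j$th parameter of $w_a$ gives an $S$-polynomial $E$ with $E(S)=\{\sigma_a\}$.
Take $\delta(x)=w^i(\sigma_a,E(x))$.

\step{Proof of the lemma} Consider the $S$-polynomials that are constant on $S$, have value $t$ at $z$ there, and whose $z$-component fixes $f$.
One is obtained by following a damping from the claim by lifted polynomials.
Choose $\nu$ among them with $\sum_v|\nu_v(B)|$ minimal, and replace it by an idempotent power.

Given $w$, take $\delta$ from the claim and an $S$-polynomial $p$ with $p_z(\delta_z(f))=f$.
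Then $\mu=\nu\circ p\circ\delta\circ\nu$ is a competitor of $\nu$.
By minimality, each $\mu_v$ permutes $\nu_v(B)$.
Hence $\delta_v(b)$ leads to $b$ for every $b\in\nu_v(B)$.
As $w$ was arbitrary, $b$ is an escape unless $b\in S_v$, and in that case $b=\nu_v(b)=\sigma(v)$.
\end{proof}

\subsection{Ordering the Escapes}

A \emph{threat} is a triple $(P,t,f)$ such that $f$ is an escape from $P$, some $P$-polynomial maps $P$ to $t$ and fixes $f$, and $P\cdot\Sg(P\cup\{f\})\subseteq P$ for every rounding.
The next lemma is the only place where we use the absence of traps.

\begin{lem}\label{lem:order}
If $\Gamma$ has no trap, the threats can be listed as $(P_k,t_k,f_k)$, $1\le k\le L$, together with ternary polymorphisms $c_k$, so that
\begin{itemize}
\item $c_k(t_k,f_k,f_k)$ leads to $f_k$ over $P_k$;
\item for all $j\ge k$, neither $c_k(t_j,f_j,t_j)$ nor $c_k(t_j,t_j,f_j)$ leads to $f_j$ over $P_j$.
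\end{itemize}
\end{lem}

\begin{proof}
We begin with a way to construct traps.
Let $A\subseteq C$ be subalgebras of $B$ with $A\cdot C\subseteq A$ for every rounding.
Call an invariant relation \emph{sound} if its last coordinate lies in $A$ whenever all others do.
Call a pair $a\in A$, $b\in C\setminus A$ \emph{admissible} if some sound ternary relation $G$ contains $(a,a,a)$, $(b,a,b)$, and $(a,b,b)$.
Such a $G$ contains $(x,a,x)$ and $(a,x,x)$ for all $x\in\Sg(\{a,b\})$.

\step{Claim 1} If $(a,b)$ is admissible, then for some $b'\in\Sg(\{a,b\})\setminus A$ the pair $(a,b')$ is admissible by a relation that also contains $(b',b',b')$.

By Schur's theorem there are weak near-unanimity polymorphisms of arities $p$, $q$, and $p+q$ that induce the same binary operation $x\circ y=w^i(x,y)$.
Composing $G$ with itself gives a sound relation with $p+q$ inputs that contains $(a,\dots,x,\dots,a;x)$ for every position and every $x\in\Sg(\{a,b\})$.
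Identify its first $p$ inputs with each other, and likewise its last $q$ inputs.
The result $G'$ is sound.
By the three polymorphisms it contains
\[
(a\circ x,\,a,\,x),\qquad(a,\,a\circ x,\,x),\qquad(a\circ x,\,a\circ x,\,x).
\]
By soundness, $x\mapsto a\circ x$ maps $\Sg(\{a,b\})\setminus A$ into itself.
Let $b'$ be a periodic point of this map in that set, of period $l$.
Passing the output of $G'$ through $l-1$ copies of the binary relation $G'(z,z,z')$ gives the desired relation.

\step{Claim 2} If there is an admissible pair, then there is a trap.

Choose $(a,b)$ with $C'=\Sg(\{a,b\})$ minimal.
By Claim~1 we may assume $(b,b,b)\in G$, and we may assume $G\subseteq(C')^3$.
Then $G$ contains the diagonal of $C'$.
Every $a'\in A\cap C'$ is $q(a,b)$ for some polymorphism $q$.
Applying $q$ to $(a,b,b)$ and $(b,b,b)$ gives $(a',b,b)\in G$, and similarly $(b,a',b)\in G$.
By minimality $\Sg(\{a',b\})=C'$.
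So $G$ contains $(x,x,x)$, $(x,a',x)$, and $(a',x,x)$ for all $x\in C'$ and $a'\in A\cap C'$.

If $G$ has a tuple $(f,a',t)$ with $f\notin A$ and $a',t\in A$, let $K(x,z)$ be $\exists y\in A\;G(x,y,z)$.
Otherwise let $t=a$ and $f=b$, and let $K(x,z)$ be $G(z,x,x)$.
In both cases $K$ is sound and contains $(t,t)$, $(f,f)$, and $(f,t)$.
Then $A$, $t$, $f$, and $H(x,y,z)=\exists z'\,(G(x,y,z')\land K(z',z))$ form a trap.

\step{Proof of the lemma} Suppose some threats are not yet listed.
The \emph{support} of a binary polymorphism $q$ is the set of unlisted threats $(P,t,f)$ for which $q(t,f)$ leads to $f$.
The second projection has full support.
Choose $q$ with minimal nonempty support, take $(P,t,f)$ in it, and let $b=q(t,f)$.

We claim that for some ternary polymorphism $c$, the value $c(t,b,b)$ leads to $f$, while $c(t,b,t)$ and $c(t,t,b)$ do not.
Suppose otherwise.
Let $C=\Sg(\{t,b\})$, and let $G$ be generated by $(t,t,t)$, $(b,t,b)$, $(t,b,b)$.
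Let $A_0=P\cap C$, and let $A_{i+1}$ consist of the last coordinates of the tuples in $G\cap(A_i\times A_i\times C)$.
These algebras increase, and by our supposition none of their elements leads to $f$.
So their union $A$ omits $b$.
For every rounding we have $A_0\cdot C\subseteq A_0$.
Applying the rounding to a tuple of $G$ and to $(x,t,x)$ carries this over to each $A_i$.
Thus $(t,b)$ is admissible for $A\subseteq C$, and Claim~2 gives a trap, a contradiction.

List $(P,t,f)$ next, with $c_k(x,y,z)=c(x,q(x,y),q(x,z))$.
The supports of $c_k(x,y,x)$ and $c_k(x,x,y)$ are contained in that of $q$ and omit $(P,t,f)$.
By minimality they are empty.
\end{proof}

\section{Logarithmic Belief Levels}\label{sec:upper}

Let $\Gamma$ have bounded width and no trap, and let $I$ be an unsatisfiable instance with $n\ge2$ variables.
We first show that, in the absence of escapes, a constant number of splits halves the problem.
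Then we show how to exclude escapes.

\subsection{Unfoldings}

Let $D_x$ be the set of values $a$ such that $I$ has a pseudo-solution with $\pi(x)=\{a\}$.
It is invariant, since polymorphisms can be applied setwise to pseudo-solutions.

An \emph{unfolding} is an instance whose variables are \emph{labeled} with variables of $I$ so that the labels map constraints to constraints of $I$.
In a \emph{solution} of an unfolding we additionally require that each variable labeled $x$ takes a value in $D_x$.
The \emph{treedepth} of an unfolding is the least height of a rooted forest on its variables in which each constraint lies along a branch.

\begin{lem}\label{lem:unfold}
Let $J$ be an unfolding.
\begin{enumerate}
\item If $J$ has no solution and has treedepth $k$, then $\KB(I)\modelss\Bel k\bot$, using splits on variables only.
\item If $P$ is the projection of the solutions of $J$ to a variable labeled $x$, then $P\cdot D_x\subseteq P$ for every rounding.
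\end{enumerate}
\end{lem}

\begin{proof}
For the first part, descend the forest and split on the label of each node visited.
Maintain that the values of the ancestors do not extend to the current subtree.
Different child subtrees share no constraint.
So we can continue until the split values violate a constraint or a set $D_x$, and then Lemma~\ref{lem:up} yields $\bot$.

For the second part, let $h\colon B\times\wp(B)\to B$ be a homomorphism, $\sigma$ a solution of $J$, and $\pi$ a pseudo-solution of $I$.
Give each variable $v$ labeled $y$ the value $h(\sigma(v),\pi(y))$.
This satisfies all constraints.
To see that the value lies in $D_y$, take a pseudo-solution $\pi'$ with $\pi'(y)=\{\sigma(v)\}$.
Then $u\mapsto\{h(a,\pi(u))\mid a\in\pi'(u)\}$ is a pseudo-solution with the required singleton at $y$.
Now let $\pi(x)$ range over the singletons from $D_x$.
\end{proof}

The \emph{full unfolding} $F_h$ has a variable for each nonempty sequence of at most $h$ distinct variables of $I$, labeled with its last entry.
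Whenever the variables of a constraint of $I$ occur in a sequence, that constraint is imposed on the corresponding prefixes.
The treedepth of $F_h$ is at most $h$.

\begin{lem}\label{lem:halve}
There is an $h=O(\log n)$ with the following property.
Let $S$ be an algebra of solutions of $F_h$, and let $N_x$ be invariant sets with $S_v\subseteq N_x$ whenever $v$ is labeled $x$.
Then for some $v$ with label $x$, the set $N_x$ contains an escape from $S_v$.
\end{lem}

\begin{proof}
Suppose not, and take $m$ and $Z$ from Lemma~\ref{lem:gap}.
For a set $W$ of variables, obtain $I[W]$ from $I$ by replacing each occurrence of a variable outside $W$ by a fresh copy, and by restricting every $x$ and its copies to $N_x$.
A partial assignment $p$ with domain $Y$ is \emph{refuted} by a set $U$ disjoint from $Y$ if $p$ does not extend to a solution of $I[Y\cup U]$.

We grow a branch of $F_h$.
Each $s\in Z$ assigns values to the variables of $I$ that label the branch.
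We maintain a set $Y$ of fewer than $m$ of these variables, and a set $U$ that refutes $s|_Y$ for some $s\in Z$.
Initially $Y$ is empty and $U$ contains all variables.

\step{Sampling} Let $U\ne\emptyset$.
For each assignment $p$ to fewer than $m$ variables that is refuted by a subset of $U$, fix a smallest such subset $U_p$.
There is a set $X\subseteq U$ of constant size that meets every $U_p$ for which $|U_p|>|U|/2$ and the domain of $p$ lies in $X\cup Y$.
To see this, draw $c$ elements of $U$ independently and uniformly.
Such a $p$ is described by a subset of $Y$, fewer than $m$ of the draws, and its values.
There are at most $(2d(c+1))^m$ descriptions.
For each of them, the other draws all miss a $U_p$ of size more than $|U|/2$ with probability at most $2^{m-c}$.
A large constant $c$ makes the union bound less than $1$.

\step{Halving} Extend the branch by $X$.
Consider the assignments $p=s|_{Y'}$ with $s\in Z$, $Y'\subseteq X\cup Y$, and $|Y'|<m$ for which $U_p$ exists.
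Choose one with $|U_p|$ minimal.
We claim that $U_p\cap X=\emptyset$.

Otherwise move a variable of $U_p\cap X$ into $Y'$, obtaining sets $U'$ and $Y''$.
Then $U'$ refutes $s|_{Y''}$, so by minimality $Y''$ has exactly $m$ elements $y_1,\dots,y_m$.
Let $w$ with parameters $s_1,\dots,s_m\in Z$ point to $s$.
Again by minimality, $U'$ does not refute the restriction of $s_i$ to $Y''\setminus\{y_i\}$.
So $I[U']$ has a solution $\rho_i$ that agrees with $s_i$ on all copies of all $y_j$ with $j\ne i$.
The solution $w(\rho_1,\dots,\rho_m)$ then agrees with $s$ on all copies of all $y_j$.
This contradicts the fact that $U'$ refutes $s|_{Y''}$.

By the choice of $X$, we have $|U_p|\le|U|/2$, and we continue with $Y'$ and $U_p$.

\step{Conclusion} After at most $\log_2n+1$ repetitions, $U$ is empty.
Then some constraint has no tuple within the sets $N_x$ that agrees with $s|_Y$.
Extending the branch by the variables of this constraint shows that $s$ is not a solution of $F_h$, provided that $h\ge c(\log_2n+1)+r$.
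\end{proof}

\subsection{Frames and Certificates}

To \emph{attach} a rooted unfolding to a variable means to add a fresh copy of it and to identify the root with that variable, which must have the same label.
The \emph{values} of a rooted unfolding are the values that its solutions give to the root.

The final proof will \emph{record} pairs $(x,P)$ in at most $n2^d$ rounds.
Here $P\neq\emptyset$ is always the projection of the solutions of some unfolding to a variable labeled $x$.
Each recorded pair comes with a \emph{frame}.
This is an unfolding with a root labeled $x$ and with a set of other variables called \emph{leaves}, such that:
\begin{itemize}
\item each leaf $u$ has a set $P_u$ that was recorded with the label of $u$ in an earlier round;
\item some algebra of solutions projects onto $P$ at the root and onto $P_u$ at each leaf $u$;
\item in any solution, if each leaf $u$ is harmless for $P_u$, then the root is harmless for $P$.
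\end{itemize}
Expanding frames recursively would exclude all escapes at the root, but could produce large treedepth.
The next lemma shows that for one threat at a time, only constantly many leaves have to be expanded in each layer.

A \emph{$k$-certificate} for $(x,P)$ is an unfolding with a root labeled $x$ whose values include $P$, and include no $f_j$ with $j\le k$ and $P_j=P$.
A single variable is a $0$-certificate.
By Lemmas \ref{lem:norm} and \ref{lem:unfold}, every escape from $P$ in $D_x$ belongs to a threat.
So no value of an $L$-certificate is an escape from $P$.

\begin{lem}\label{lem:cert}
Let $1\le k\le L$.
Every recorded pair has a $k$-certificate that consists of at most $n2^d$ layers of frames, with $(k-1)$-certificates attached to some variables.
Each layer has fewer than $2^d$ frames, and these are attached to leaves of the preceding layer or, for the first layer, to the root.
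\end{lem}

\begin{proof}
Let the pair be $(x,P)$.
If $P_k\ne P$, its $(k-1)$-certificate will do.
So let $(P_k,t_k,f_k)=(P,t,f)$.
We maintain a rooted unfolding with some \emph{active} leaves, each with its $(k-1)$-certificate attached, such that
\begin{equation}\label{eq:inv}
\text{no solution has value $f$ at the root and harmless values at all active leaves.}
\end{equation}
We also maintain an algebra $S$ of solutions that projects onto $P$ at the root and onto $P_u$ at each active leaf $u$.
At the start, the root is the only active leaf.

To add a layer, attach to each active leaf the frame of its pair, and attach $(k-1)$-certificates to the leaves of these frames.
The algebra $S$ extends, because the projections match at the points of attachment and the values of a certificate include its set.
Make the new leaves active instead of the old ones.
Then \eqref{eq:inv} still holds, by the last property of frames.
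Now shrink the active leaves to a minimal set $O$ for which \eqref{eq:inv} holds.

\step{Claim} $|O|<2^d$.

Otherwise pick distinct $u_1,\dots,u_{2^d}\in O$.
By minimality there are solutions $\rho_i$ with value $f$ at the root that are harmless on $O\setminus\{u_i\}$.
Take $\sigma$ and $\nu$ from Lemma~\ref{lem:norm}, and replace each $\rho_i$ by $\nu(\rho_i)$.
Now $\rho_i$ still has $f$ at the root and equals $\sigma$ on $O\setminus\{u_i\}$.
By Lemma~\ref{lem:order} there is an $S$-polynomial $p$ whose root component maps $c_k(t,f,f)$ to $f$.
Define an operation on solutions by
\[
\rho\odot\rho'=\nu(p(c_k(\sigma,\rho,\rho'))).
\]
It preserves the value $f$ at the root, and it returns $\sigma(u)$ wherever both arguments have this value.

Suppose a solution in the range of $\nu$ has a value $b\ne\sigma(u)$ at some $u\in O$.
Then $(P_u,\sigma(u),b)$ is a threat, by Lemmas \ref{lem:norm} and \ref{lem:unfold}.
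Its index is at least $k$, because of the certificate attached to $u$.
By Lemma~\ref{lem:order}, combining $b$ with $\sigma(u)$ by $\odot$, in either order, strictly shrinks $\Sg(P_u\cup\{b\})$.

Combine $\rho_1,\dots,\rho_{2^d}$ by $\odot$ along a complete binary tree of depth $d$.
At $u_i$, the value of $\rho_i$ is combined $d$ times with $\sigma(u_i)$, and so becomes $\sigma(u_i)$.
The result has $f$ at the root and equals $\sigma$ on $O$, contrary to \eqref{eq:inv}.
This proves the claim.

The latest round among the active leaves decreases with each layer.
So after at most $n2^d$ layers no active leaf remains, and by \eqref{eq:inv} the root cannot take the value $f$.
The $(k-1)$-certificate at the root excludes the earlier threats, and $S$ shows that the values include $P$.
\end{proof}

\subsection{The Upper Bound}

\begin{thm}\label{thm:upper}
If $\Gamma$ has bounded width and no trap, then $\lev_\Gamma(n)=O(\log n)$.
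\end{thm}

\begin{proof}
By Lemma~\ref{lem:unfold} it suffices to find an unfolding of treedepth $O(\log n)$ without a solution.

\step{The rounds} In each round, build an unfolding $T$ from the $F_h$ of Lemma~\ref{lem:halve}.
To each variable labeled $x$, attach the $L$-certificates of all pairs $(x,P)$ recorded so far.
If $T$ has no solution, stop.
Otherwise let $S$ be the set of all its solutions.
Call a variable $v$ of $T$ with label $x$ \emph{old} if $(x,S_v)$ has been recorded, and \emph{new} otherwise.

Some variable is new.
Indeed, let $N_x$ be the set of values in $D_x$ common to all certificates attached at label $x$.
If all variables of $F_h$ were old, these sets would contradict Lemma~\ref{lem:halve}.
We record the pairs of all new variables, construct their frames as below, and then construct their certificates by Lemma~\ref{lem:cert}.
As there are at most $n2^d$ pairs, the process stops after at most that many rounds of recording.

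\step{The frames} Replace each occurrence of an old variable $v$ in a constraint of $T$ by a fresh leaf $u$ with $P_u=S_v$.
For each newly recorded pair, choose a new variable $z$ with that pair as the root.
Copying values to the leaves turns $S$ into the required algebra of solutions.

For the last property of frames, suppose a solution is harmless at the leaves, but its value at $z$ leads to an escape $f$ from $S_z$.
Apply a polynomial that makes this value $f$, and then the polynomial $\nu$ of Lemma~\ref{lem:norm}.
All leaves now agree with one $\sigma\in S$.
So the result, with the values of $\sigma$ on the old variables, is a solution of $T$.
It has the value $f\notin S_z$ at $z$, which is absurd.

\step{The treedepth} Frames are cut out of earlier certificates, so we have to control how often a variable is reused.
Give each variable a \emph{history}, a set of algebras that have been recorded with its label.
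The variables of $F_h$, of $0$-certificates, and fresh leaves start with the empty history.
Copies inherit histories, and identified variables get the union.
When a new variable $v$ passes from $T$ into a frame, we add $S_v$ to its history.
The history grows, because that pair had not been recorded before.
No history has more than $2^d$ elements.

Let $\td_g(J)$ be the treedepth of $J$ after deleting the variables whose history has more than $g$ elements.
Attaching unfoldings increases $\td_g$ by at most the largest $\td_g$ among those attached.
Let $a_g$ and $b_g$ be the maxima of $\td_g$ over all frames and all certificates, respectively, and let $b_{-1}=0$.
In every round $\td_g(T)\le h+b_g$.

A non-leaf variable that counts toward $\td_g$ of a frame counts toward $\td_{g-1}(T)$.
Each leaf occurs in a single constraint, and the leaves of a constraint can be placed below its other variables.
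Hence
\[
a_g\le h+b_{g-1}+r .
\]
In Lemma~\ref{lem:cert}, consecutive layers share fewer than $2^d$ variables.
Repeatedly removing these variables at the middle layer separates the frames from each other at a cost of $O(\log n)$.
Induction on $k\le L$ therefore gives
\[
b_g\le 1+L\,\bigl(a_g+O(\log n)\bigr).
\]
Since $L$ and $2^d$ are constants and $h=O(\log n)$, the two recurrences yield $b_{2^d}=O(\log n)$.
So the last $T$, which has no solution, has treedepth $O(\log n)$.
\end{proof}

The bound extends from inconsistency to queries.

\begin{cor}
Let $\Gamma$ have bounded width and no trap.
Let $I$ be an instance with $n\geq 2$ variables, and let $\alpha$ be an objective formula whose terms are $q$ of these variables.
If $\KB(I)$ classically entails $\alpha$, then $\alpha$ is believed at level $q+O(\log n)$.
Moreover, $\KB(I)\modelss\Bel k\alpha$ can be decided in time $m^{O(q+\log n)}$ on inputs of size $m$, even when $k$ is part of the input.
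\end{cor}

\begin{proof}
Split on the terms of $\alpha$.
A value outside $B$ yields $\bot$, and if the values satisfy $\alpha$, then it is believed.
Otherwise $I$ together with these values as singleton constraints is unsatisfiable.
The proof of Theorem~\ref{thm:upper} refutes that instance by splits on variables.
By Lemma~\ref{lem:up}, the same splits work when the values are given as literals.
For the second statement, soundness and monotonicity allow us to cap $k$ at $q+O(\log n)$.
\end{proof}

\section{Conclusion}

For finite constraint languages with all singletons, encoded so that unit propagation enforces arc consistency, limited belief detects every inconsistency at level $O(\log n)$, or else needs level $\Omega(n/\log n)$.
The second case has exactly two causes: the failure of bounded width, and a Horn rule with a premise that propagation cannot see.
In the first case, reasoning about queries with few terms takes quasi-polynomial time at every level, in contrast to the general \textsf{PSPACE}-completeness.

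Traps also indicate how the logic might be improved.
By Kozik's theorem \cite{Kozik}, a reasoner that keeps the literals it has proved needs no nested splits on any language of bounded width.
So for languages of bounded width with a trap, the whole gap between one split and $\Omega(n/\log n)$ nested splits comes from forgetting.

We have not optimized the constant in the upper bound, which grows very fast with the domain.
Our analysis also does not cover encodings whose propagation is weaker than arc consistency, or languages over infinitely many names.

\end{document}
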